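\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\gap}{\operatorname{gap}}

\title{\bf Metric labeling on ultrametrics and trees\\ via nested couplings and a Kantorovich metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well all probability distributions on an ultrametric space can be coupled at once. There is a single coupling in which every pair pays at most $2e\approx5.44$ times its Kantorovich distance, and no smaller constant works for all ultrametrics. The constant was previously known to lie between $2$ and $7.56$. For the Cantor distance with ratio $2$, over arbitrary alphabets, the optimal constant is $4$. For general tree metrics we prove that no constant exists.

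We then apply these results to the metric labeling problem of Kleinberg and Tardos. The worst-case integrality gap of its linear relaxation is exactly $2e$ on ultrametrics and is unbounded on trees. Under the Unique Games Conjecture, $2e$ is therefore the best approximation ratio for ultrametric labels, and tree labels admit no constant-factor approximation.
\end{abstract}

\section{Introduction}

Many classification tasks ask for a labeling of objects that fits individual observations and gives similar labels to related objects. Kleinberg and Tardos \cite{KT} formalized this as \emph{metric labeling}. The standard relaxation \cite{KT,CKNZ} assigns a distribution on labels to each object and compares distributions in the Kantorovich metric. To round it, one must draw one label from each distribution, with shared randomness, so that close distributions yield close labels. The same task appears as locality-sensitive hashing \cite{Charikar} and as pairwise multi-marginal optimal transport \cite{LA}.

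Our subject is the case in which the labels are organized in a tree. The loss in rounding is $1$ on a line \cite{CKNZ} and tends to $2$ for the uniform metric \cite{KT}. For general metrics on $k$ labels it is of order $\log k$ \cite{KT,FRT,KKMR}, and the upper bound goes through a reduction to ultrametrics. On ultrametrics the loss is constant \cite{KT}, and Li and Anantharam \cite{LA} bound it by $7.56$. To the best of our knowledge, two questions have remained open. What is the optimal constant for ultrametrics? Is the loss also bounded on arbitrary trees, which include both lines and ultrametrics? We know of no earlier lower bound above $2$ in either case. Lower bounds based on non-embeddability into $\ell_1$ cannot help, because the Kantorovich metric of a tree embeds isometrically into $\ell_1$.

Our starting point is the work of Banse, Romao, Abate and Jungers \cite{BRAJ} on abstractions of dynamical systems. They show that, for the Cantor distance, an optimal coupling keeps the common mass of two distributions inside every prefix simultaneously. The cost can then be computed level by level, by charging the mass that leaves a prefix at the first level where it does so.

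We apply this accounting to many distributions at once. If a little mass is removed from one word, some samples must leave each prefix of that word. Each displaced sample serves an interval of levels and is charged at the first of them. These intervals have to cover all levels, and the cheapest way to do so produces the constant $e$. On general trees the depth of the words can also change. We show that the coupling must then be rebuilt at many scales, and that the costs of these scales add up.

Several ingredients are borrowed. Formulas for the Kantorovich metric on trees also appear in \cite{KT,EM}. Our algorithm is the hierarchical sampling of \cite{KT,LA} with a sharper analysis; a related analysis of hierarchical graph cuts is in \cite{KK}. The covering problem behind the constant $e$ is that of online bidding \cite{CKNY}. Leave-one-out families are the usual source of the factor $2$ \cite{KT,AS}. For trees, we use the square-root growth of total variation under products as in \cite{Raz}, and a telescoping argument in the style of \cite{LR}. The lower bounds are the main novelty.

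In short, we obtain three results. The first is the exact constant for ultrametrics, and for Cantor distances of every ratio. The second is that no constant works for trees, with nearly matching bounds on complete binary trees. The third is the corresponding integrality gaps and hardness thresholds for metric labeling.

\paragraph*{Outline} Section~\ref{sec:couplings} treats simultaneous couplings, first on ultrametrics and then on trees. Section~\ref{sec:labeling} draws the consequences for metric labeling. The proofs are collected in the appendix.

\paragraph*{Notations} For a finite metric space $(X,d)$, let $\Delta(X)$ be the set of distributions on $X$, and let $\delta_x$ be the point mass at $x$. We write $\TV$ for total variation distance. For words over a finite alphabet $\A$, the length of $w$ is $|w|$, the longest common prefix of $x$ and $y$ is $x\wedge y$, and $u\preceq v$ means that $u$ is a prefix of $v$. If $p\in\Delta(\A^m)$ and $|w|\le m$, then $p(w)$ is the mass of the words that begin with $w$.

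\section{Simultaneous couplings on ultrametrics and trees}\label{sec:couplings}

This section concerns couplings only. No optimization problem is needed until Section~\ref{sec:labeling}.

\subsection{Preliminaries}

\begin{defn}[Kantorovich metric]
For $p,q\in\Delta(X)$, let $K(p,q)$ be the minimum of $\E\,d(x,y)$ over all random pairs $(x,y)$ with marginals $p$ and $q$.
\end{defn}

A metric is an \emph{ultrametric} if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z$. Its closed balls of any fixed radius then form a partition.

\begin{defn}[Cantor distance]
Let $\rho>1$. For distinct $x,y\in\A^m$, set $d_\rho(x,y)=\rho^{-l}$, where $l=|x\wedge y|+1$ is the first position at which they differ.
\end{defn}

The next result is the form in which we use the idea of \cite{BRAJ}, where the case $\rho=2$ is treated.

\begin{prop}[Nested coupling]\label{prop:nested}
Any $p,q\in\Delta(\A^m)$ have a coupling $(x,y)$ such that
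\[
\Pb(w\preceq x,\ w\preceq y)=\min\{p(w),q(w)\}\qquad\text{for all } w \text{ with } |w|\le m .
\]
It is optimal for $d_\rho$, and $K(p,q)=\sum_{j=1}^m\rho^{-j}(\TV_j-\TV_{j-1})$, where $\TV_j$ is the total variation distance between the laws of the first $j$ letters.
\end{prop}

We ask how much of this optimality survives when all distributions share one source of randomness.

\begin{defn}[Rounding scheme]
A \emph{rounding scheme} on $X$ is a family of $X$-valued random variables $f(p)$, $p\in\Delta(X)$, defined on one probability space. It has \emph{load} $\alpha$ and \emph{stretch} $\beta$ if, for all $p,q$ and $x$,
\[
\Pb(f(p)=x)\le\alpha\,p(x),\qquad \E\,d(f(p),f(q))\le\beta\,K(p,q).
\]
A scheme of load $1$ is a \emph{simultaneous coupling}, since each $f(p)$ then has law $p$.
\end{defn}

\begin{exmp}
Take three points at mutual distance $1$, and the three uniform distributions on pairs of points. Any two are at Kantorovich distance $1/2$. No point lies in all three supports, so at least two of the three pairs of samples disagree. Every scheme of finite load therefore has stretch at least $4/3$.
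\end{exmp}

\subsection{The optimal constant on ultrametrics}

Let $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_m$ be successively finer partitions of $X$, the last one into singletons. Give each part $v$ of each $\mathcal P_j$ an independent exponential variable $E_{j,v}$ of mean $1$. Algorithm~\ref{alg} uses the same variables for every input.

\begin{algorithm}[ht]
\caption{$\textsc{Descend}(p)$}\label{alg}
\begin{algorithmic}
\State $u\gets X$
\For{$j=1,\dots,m$}
\State $u\gets$ the part $v\in\mathcal P_j$, with $v\subseteq u$ and $p(v)>0$, that minimizes $E_{j,v}/p(v)$
\EndFor
\State \Return the unique point of $u$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:descend}
On any finite metric space, $f=\textnormal{\textsc{Descend}}$ is a simultaneous coupling. Suppose that the parts of $\mathcal P_{j-1}$ have diameter at most $h_j$, for each $j$. Let $q=p+\tau(\delta_y-\delta_x)$ with $\tau>0$, and let $\mathcal P_i$ be the first partition separating $x$ from $y$. Then
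\[
\E\,d(f(p),f(q))\le2\tau\sum_{j=i}^m h_j .
\]
\end{lem}

Define
\begin{equation}\label{eq:kappa}
\kappa(\rho)=\min_{\ell=1,2,\dots}\ \frac{2\rho^{\ell}}{\ell(\rho-1)}.
\end{equation}
For $\rho\ge2$ this equals $2\rho/(\rho-1)$, so $\kappa(2)=4$. The inequality $e^t\ge et$ gives $\kappa(\rho)\ge2e\ln\rho/(\rho-1)$, and the right-hand side tends to $2e$ as $\rho\downarrow1$.

\begin{thm}\label{thm:upper}
Every finite ultrametric space has a simultaneous coupling of stretch $2e$. If all its nonzero distances are integer powers of $\rho$, it has one of stretch $\kappa(\rho)$.
\end{thm}

Our main result is that both constants are optimal, even if the marginals may be inflated by any fixed factor.

\begin{thm}\label{thm:lower}
Let $\rho>1$, $\alpha\ge1$ and $\beta<\kappa(\rho)$. There are a finite alphabet $\A$ and a length $m$ such that $(\A^m,d_\rho)$ has no rounding scheme of load $\alpha$ and stretch $\beta$. In particular, for every $\alpha\ge 1$ and $\beta<2e$, some finite ultrametric space has no such scheme.
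\end{thm}

\subsection{No constant on trees}

Let $B_n$ be the complete binary tree of depth $n$ with unit edges. Its points are the binary words of length at most $n$, and $d(x,y)=|x|+|y|-2|x\wedge y|$.

Consider a product distribution whose words are extended one letter at a time. Each extension costs $1$ in the Kantorovich metric, so a scheme of small stretch rarely rewrites old letters. The following game shows that such a scheme is too sensitive to a simultaneous small change in the biases of many letters. Fix $s\ge1$, and let $\mathbb T=2^{-s-2}\mathbb Z/\mathbb Z$, identified with a subset of $[0,1)$.

\begin{defn}[Strategy]
A \emph{strategy} of length $N=2^r$ is a list of maps $Y_i:\mathbb T^i\to\{0,1\}^i$, $1\le i\le N$, such that the $j$th bit of $Y_i(u)$ is $0$ when $u_j\in[0,\frac14)$ and is $1$ when $u_j\in[\frac12,\frac34)$. For $u\in\mathbb T^N$, we write $Y_i(u)$ for $Y_i(u_1,\dots,u_i)$.

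A \emph{block} is a set $I=\{a+1,\dots,a+2^\ell\}\subseteq\{1,\dots,N\}$ with $\ell\ge1$ and $a$ a multiple of $2^\ell$. The strategy \emph{revises} $I$ at $u$ if $Y_{a+2^{\ell-1}}(u)$ and $Y_{a+2^\ell}(u)$ differ on the left half of $I$. With $u$ uniform, put
\[
\rev(Y)=\sum_I\frac{|I|}{N}\,\Pb(Y\text{ revises }I).
\]
\end{defn}

\begin{lem}\label{lem:game}
Let $Y,Y'$ be strategies of length $N=2^r$, where $0\le r\le s$. For independent uniform $u\in\mathbb T^N$ and $\sigma\in\{-1,1\}^N$,
\[
\Pb\Big(Y_N(u)\ne Y'_N\big(u+\tfrac{\sigma}{2N}\big)\Big)+\rev(Y)\ge\frac1{r+2}.
\]
\end{lem}

\begin{thm}\label{thm:binary}
There is an absolute constant $c>0$ such that, for large $n$, every rounding scheme of finite load on $B_n$ has stretch at least $c\log n/(\log\log n)^3$. Conversely, $B_n$ has a simultaneous coupling of stretch $16\lceil\log_2(n+1)\rceil$.
\end{thm}

When the marginals must be exact, much smaller trees give a large stretch. A \emph{caterpillar} is a weighted path with leaves attached to it.

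\begin{thm}\label{thm:cat}
For every $m\ge144$ there is a caterpillar with $2^{m+1}$ vertices on which every simultaneous coupling has stretch at least $\sqrt m/12$.
\end{thm}

\section{Application to metric labeling}\label{sec:labeling}

Theorems~\ref{thm:lower} and~\ref{thm:binary} allow a load larger than $1$. This is what makes them applicable to approximation algorithms.

\subsection{Integrality gaps}

\begin{defn}[Metric labeling, \cite{KT,CKNZ}]
An instance over $(X,d)$ consists of a finite set $V$, costs $c_v:X\to[0,\infty)$ for $v\in V$, and weights $w_{uv}\ge0$. Its optimum and its \emph{earthmover relaxation} are
\begin{align*}
\mathrm{OPT}&=\min_{x_v\in X}\ \sum_v c_v(x_v)+\sum_{u,v}w_{uv}\,d(x_u,x_v),\\
\mathrm{LP}&=\min_{p_v\in\Delta(X)}\ \sum_v\sum_x c_v(x)p_v(x)+\sum_{u,v}w_{uv}\,K(p_u,p_v).
\end{align*}
The \emph{integrality gap} $\gap(X)$ is the least $\gamma$ such that $\mathrm{OPT}\le\gamma\,\mathrm{LP}$ for all instances over $X$.
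\end{defn}

The link with Section~\ref{sec:couplings} is a standard duality argument.

\begin{prop}\label{prop:dual}
We have $\gap(X)\le\gamma$ if and only if $X$ has a rounding scheme of load $\gamma$ and stretch $\gamma$.
\end{prop}

\begin{cor}\label{cor:gap}
The supremum of $\gap(X)$ over finite ultrametric spaces is $2e$. Over the spaces $(\A^m,d_\rho)$ with $\rho$ fixed, it is $\kappa(\rho)$. Moreover, $\gap(B_n)=(\log n)^{1-o(1)}$, so the gap is unbounded on trees.
\end{cor}

Table~\ref{tab} gathers the resulting bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
Label spaces & Stretch of simultaneous couplings & Integrality gap\\ \hline
Cantor distance of ratio $\rho$ & $\kappa(\rho)$ & $\kappa(\rho)$\\
All ultrametrics & $2e$ & $2e$\\
Binary tree of depth $n$ & $(\log n)^{1-o(1)}$ & $(\log n)^{1-o(1)}$\\
Trees with at most $k$ vertices & $\Omega(\sqrt{\log k})$ & $\ge(\log\log k)^{1-o(1)}$
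\end{tabular}
\caption{Worst-case values over each class. In the last row, the best upper bound known to us is the general $O(\log k)$ of \cite{KT,FRT}.}\label{tab}
\end{table}

\subsection{Approximation thresholds}

We use the following theorem of Manokaran, Naor, Raghavendra and Schwartz \cite{MNRS}. Assume the Unique Games Conjecture. If some instance over a fixed finite metric space $X$ satisfies $\mathrm{OPT}>\gamma\,\mathrm{LP}$, then it is NP-hard to approximate metric labeling over $X$ within the factor $\gamma$.

\begin{cor}\label{cor:hard}
For ultrametric labels, solving the relaxation and rounding it with Theorem~\ref{thm:upper} gives expected cost at most $2e\cdot\mathrm{OPT}$. Under the Unique Games Conjecture:
\begin{enumerate}
\item for every $\gamma\in[1,2e)$, approximation within $\gamma$ is NP-hard over some fixed ultrametric space;
\item for every $\gamma\ge1$, approximation within $\gamma$ is NP-hard over some fixed tree $B_n$.
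\end{enumerate}
\end{cor}

\section{Conclusion and further research}

We carried the level-by-level analysis of the Cantor--Kantorovich metric from two distributions to arbitrarily many. This gave the exact cost of rounding on ultrametrics, and showed that the cost is unbounded on trees.

We have not determined the growth rate for the worst tree with $k$ vertices. In particular, Theorem~\ref{thm:cat} uses exact marginals and gives no integrality gap. It remains possible that metric labeling on trees has an $O(\log\log k)$ approximation.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition~\ref{prop:nested}}
Process the prefixes by decreasing length. At $w$, match as much as possible of the unmatched $p$-mass below $w$ with the unmatched $q$-mass below $w$. The total matched below $w$ is then $\min\{p(w),q(w)\}$. One side is exhausted, so later steps do not change this total. Hence the first $j$ letters disagree with probability $\TV_j$, which is the least possible value, for every $j$. Since $d_\rho$ is a nonnegative combination of the indicators of these events, the coupling is optimal, and the formula follows. \qed

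\subsection{Proof of Lemma~\ref{lem:descend}}
From a part $u$, the algorithm selects its child $v$ with probability $p(v)/p(u)$. Thus $f(p)$ has law $p$.

Consider one selection among children with weights of total $S>0$, and increase one weight $a$ by $\tau$. The winner can only change to that child, so it changes with probability
\begin{equation}\label{eq:race}
\frac{a+\tau}{S+\tau}-\frac aS\le\frac{\tau}{S+\tau}.
\end{equation}
The runs on $p$ and $q$ agree before step $i$. Both reach a given $u\in\mathcal P_{j-1}$ with probability at most $\min\{p(u),q(u)\}$, and this event is independent of the variables used at step $j$.

At step $i$, only the part $u$ containing both $x$ and $y$ has different weights on its children. Compare both weight vectors with their coordinatewise minimum. By \eqref{eq:race}, the winners differ with probability at most $2\tau/p(u)$; this is trivial if the minimum vector is zero, since then $p(u)=\tau$. So the runs first separate at step $i$ with probability at most $2\tau$.

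At a step $j>i$, only the part containing $x$ and the part containing $y$ matter. In each of them one weight changes by $\tau$, so each contributes at most $\tau$ by \eqref{eq:race}. If the runs first separate at step $j$, their outputs are at distance at most $h_j$. Summing over $j$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $r>1$ and a random $U\in[0,1)$, and call the numbers $r^{U+n}$, $n\in\mathbb Z$, scales. Take consecutive scales $h_1>\dots>h_{m+1}$, with $h_1$ at least the diameter and $h_{m+1}$ below every nonzero distance. Let $\mathcal P_j$ consist of the closed balls of radius $h_{j+1}$.

In Lemma~\ref{lem:descend}, $h_i$ is then the least scale that is at least $d(x,y)$. Moving mass $\tau$ from $x$ to $y$ therefore costs at most $2\tau\frac r{r-1}\E h_i$.

If $r=e$ and $U$ is uniform, then $\ln(h_i/d(x,y))$ is uniform on $[0,1)$. Hence $\E h_i=(e-1)d(x,y)$, and the cost is at most $2e\,\tau d(x,y)$.

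If the distances are powers of $\rho$, let $\ell$ attain \eqref{eq:kappa}, let $r=\rho^\ell$, and let $U$ be uniform on $\{0,1/\ell,\dots,(\ell-1)/\ell\}$. Then $h_i/d(x,y)$ is uniform on $\{1,\rho,\dots,\rho^{\ell-1}\}$, with mean $(r-1)/(\ell(\rho-1))$. The cost is at most $\kappa(\rho)\tau d(x,y)$.

Finally, an optimal coupling $\pi$ turns any $p$ into any $q$ by successive moves of mass $\pi(x,y)$ from $x$ to $y$. All intermediate vectors are distributions, so the triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $b=|\A|$, and suppose that $f$ has load $\alpha$ and stretch $\beta$ on $(\A^m,d_\rho)$. We choose $m$, a parameter $L$, and $b$ at the end. Put $F_v(p)=\Pb(v\preceq f(p))$. Since $\Pb(f(p)\ne f(q))\le\rho^m\beta K(p,q)$, each $F_v$ is Lipschitz. For the same reason, all expectations over $f$ below are continuous in $p$, and may be averaged over a random $p$.

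\paragraph{The test distributions.}
For the nonempty words $u$ of length at most $m$, draw independent $\theta_u\in[0,L]$ with density $c\,e^{-\theta}$, where $c=(1-e^{-L})^{-1}$. Define $p\in\Delta(\A^m)$ by
\[
\frac{p(ua)}{p(u)}=\frac{e^{\theta_{ua}}}{\sum_{a'\in\A}e^{\theta_{ua'}}}\qquad(|u|<m,\ a\in\A).
\]
These conditional probabilities lie between $e^{-L}/b$ and $\varepsilon:=e^L/b$. For $0<\tau<(e^{-L}/b)^m$ and $x\in\A^m$, the vector
\[
p_x=p+\tau(p-\delta_x)
\]
is a distribution, and
\begin{equation}\label{eq:Kbounds}
K(p_x,p_y)\le\tau d_\rho(x,y),\qquad K(p,p_x)\le\tau\rho^{-1}.
\end{equation}
Draw $x$ from $p$, with $(\theta,x)$ independent of $f$. Write $z=f(p)$ and $z_x=f(p_x)$. Let $J$ be the set of levels $j$ such that $z$ shares its first $j$ letters with $x$ and $z_x$ does not. Then
\[
J=\{s,\dots,t\},\qquad s=|x\wedge z_x|+1,\quad t=|x\wedge z|.
\]
If $J\neq\emptyset$, then $d_\rho(z,z_x)=\rho^{-s}$.

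\paragraph{Step 1: every level is covered.}
Put $\gamma_b=\E\big[b/(1+\sum_{i=2}^be^{\theta_i})\big]$, for independent $\theta_i$ with the above density. We claim that, for $1\le j\le m$,
\begin{equation}\label{eq:cover}
\liminf_{\tau\downarrow0}\ \tau^{-1}\Pb(j\in J)\ge1-m\alpha c\gamma_b .
\end{equation}
By the definition of $J$,
\[
\Pb(j\in J)\ge\E\sum_{|v|=j}\ \sum_{x\succeq v}p(x)\big[F_v(p)-F_v(p_x)\big].
\]
The map $\theta\mapsto p$ is a smooth submersion into the interior of the simplex, so $p$ has a density there. By Rademacher's theorem, every $F_v$ is almost surely differentiable at $p$. By bounded convergence, the right-hand side divided by $\tau$ tends to
\[
D_j=\E\sum_{|v|=j}DF_v(p)[g_v],\qquad g_v(x)=p(x)\big(\one_{v\preceq x}-p(v)\big).
\]
Let $u^-$ be $u$ without its last letter. Direct differentiation gives
\[
\frac{\partial p(x)}{\partial\theta_u}=p(x)p(u)\Big(\frac{\one_{u\preceq x}}{p(u)}-\frac{\one_{u^-\preceq x}}{p(u^-)}\Big).
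\]
Multiply by $p(v)/p(u)$ and sum over the nonempty prefixes $u$ of $v$. The sum telescopes to $g_v(x)$. The ratio $p(v)/p(u)$ does not depend on $\theta_u$, so
\[
D_j=\sum_{|v|=j}\ \sum_{u\preceq v,\ |u|\ge1}\E\,\frac{\partial G_{u,v}}{\partial\theta_u},\qquad G_{u,v}=\frac{p(v)}{p(u)}F_v(p)\ge0 .
\]
For a nonnegative Lipschitz function $G$, integration by parts against $c\,e^{-\theta_u}$ yields
\[
\E\,\frac{\partial G}{\partial\theta_u}
=\E G+ce^{-L}\,\E\big[G|_{\theta_u=L}\big]-c\,\E\big[G|_{\theta_u=0}\big]
\ge\E G-c\,\E\big[G|_{\theta_u=0}\big].
\]
The terms $\E G_{u,v}$ are nonnegative, and those with $u=v$ sum to $1$. For fixed $u$, the load bound gives $\sum_vG_{u,v}\le F_u(p)\le\alpha p(u)$. For each $i\ge1$ we have $\sum_{|u|=i}\E[p(u)|_{\theta_u=0}]=\gamma_b$, because $p(u^-)$ is independent of the variables at level $i$. This proves \eqref{eq:cover}.

The variable defining $\gamma_b$ is at most $1$, and $\E e^{\theta}=cL$. The law of large numbers therefore gives $c\gamma_b\to1/L$ as $b\to\infty$.

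\paragraph{Step 2: the cost at each level.}
For $1\le i\le m$, let $Q_i=\E[\rho^{-s};\,J\ne\emptyset,\ t\ge i]$. Draw $y$ from $p$ conditioned on having the same first $i-1$ letters as $x$. The pair $(x,y)$ is exchangeable. Let $H_x$ be the event $|x\wedge z|\ge i$, and define $H_y$ in the same way. Then
\[
\one_{H_x}d_\rho(z,z_x)+\one_{H_y}d_\rho(z,z_y)
\le d_\rho(z_x,z_y)+\one_{H_x}d_\rho(z,z_y)+\one_{H_y}d_\rho(z,z_x).
\]
This is the triangle inequality when exactly one of the events occurs, and is immediate otherwise.

The left-hand side has expectation at least $2Q_i$. Given $p$, $y$ and the values of $f$, the event $H_x$ prescribes the $i$th letter of $x$, so its probability is at most $\varepsilon$. Since $d_\rho(x,y)\le\rho^{-i}$, we obtain from \eqref{eq:Kbounds} that $2Q_i\le\beta\tau\rho^{-i}+2\varepsilon\beta\tau\rho^{-1}$. Hence
\begin{equation}\label{eq:cost}
\rho^iQ_i\le\tfrac12\beta\tau(1+2\varepsilon\rho^m).
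\end{equation}

\paragraph{Step 3: summing over the levels.}
If $J\ne\emptyset$, then \eqref{eq:kappa} gives
\[
\sum_{i=1}^t\rho^{i-s}+\frac{\rho^{1-s}}{\rho-1}=\frac{\rho^{|J|}}{\rho-1}\ge\frac{\kappa(\rho)}2|J|.
\]
Taking expectations,
\[
\sum_{i=1}^m\rho^iQ_i+\frac{\rho Q_1}{\rho-1}\ge\frac{\kappa(\rho)}2\sum_{j=1}^m\Pb(j\in J).
\]
Insert \eqref{eq:cover} and \eqref{eq:cost}, and let $\tau\downarrow0$:
\[
\beta\,(1+2\varepsilon\rho^m)\Big(1+\frac1{m(\rho-1)}\Big)\ge\kappa(\rho)\,(1-m\alpha c\gamma_b).
\]
Choose $m$ large, then $L$ large, and then $b$ large. All three factors in parentheses become arbitrarily close to $1$, which contradicts $\beta<\kappa(\rho)$. The last assertion follows by taking $\rho$ close to $1$. \qed

\subsection{Proof of Lemma~\ref{lem:game}}
Let $D$ be the probability in the statement. We use induction on $r$. If $r=0$, the shift is $1/2$. The outputs differ whenever $u\in[0,\frac14)\cup[\frac12,\frac34)$, so $D\ge1/2$.

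Let $r\ge1$, $c=1/(r+1)$ and $u'=u+\sigma/N$. The pairs $(u,u+\frac\sigma{2N})$ and $(u',u+\frac\sigma{2N})$ have the same law. Therefore
\begin{equation}\label{eq:double}
\Pb(Y_N(u)\ne Y_N(u'))\le2D .
\end{equation}
The first $N/2$ maps of $Y$ form a strategy $Y^{\mathrm L}$. Fixing the first $N/2$ inputs and deleting the first $N/2$ output bits of the remaining maps gives a strategy $Y^{\mathrm R}$ of length $N/2$. Let $R_1=\rev(Y^{\mathrm L})$, let $R_2$ be the mean of $\rev(Y^{\mathrm R})$ over the fixed inputs, and let $R_0$ be the probability that $Y$ revises $\{1,\dots,N\}$. Then $\rev(Y)=R_0+(R_1+R_2)/2$.

Let $A$ be the event $Y_{N/2}(u)\ne Y_{N/2}(u')$. Let $B$ be the event that $Y_N(u)$ and $Y_N(u')$ differ in their right halves. The shift $\sigma/N$ is the one required for length $N/2$, so induction gives $\Pb(A)\ge c-R_1$.

Condition on the left halves of $u$ and $\sigma$. This determines $A$ and the two right-hand strategies. By induction, $B$ has conditional probability at least $c-\rev(Y^{\mathrm R})$, where $Y^{\mathrm R}$ is the strategy determined by $u$. Thus
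\[
\Pb(A\cup B)\ge\Pb(A)+c\,(1-\Pb(A))-R_2\ge2c-c^2-R_1-R_2 .
\]
On $A\cup B$ we have $Y_N(u)\ne Y_N(u')$, unless $Y$ revises $\{1,\dots,N\}$ at $u$ or at $u'$. With \eqref{eq:double}, this gives $2D\ge2c-c^2-2\rev(Y)$. Finally, $c-c^2/2\ge c/(1+c)=1/(r+2)$. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}
\paragraph{Lower bound.}
Let $f$ have finite load and stretch $\beta$. Then $f(p)$ lies in the support of $p$ almost surely, and point masses show that $\beta\ge1$. Let $s$ be the least positive integer with $2^{s/2}\ge4\pi\beta(s+2)$, so that $s=O(\log(2\beta))$. Put $N=2^s$.

Let $\phi:\mathbb R/\mathbb Z\to[0,\pi/2]$ equal $0$ on $[0,\frac14]$, equal $\pi/2$ on $[\frac12,\frac34]$, and be linear on the two remaining arcs. It is $2\pi$-Lipschitz. For $u\in\mathbb T^n$, let $p_u^t$ be the law of $t$ independent bits, the $j$th being $1$ with probability $\sin^2\phi(u_j)$. Take $u$ uniform and independent of $f$, and set $Z_t(u)=f(p_u^t)\in\{0,1\}^t$.

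Let $W_t=t-1-|Z_{t-1}\wedge Z_t|$. Then $d(Z_{t-1},Z_t)=2W_t+1$, while $K(p_u^{t-1},p_u^t)\le1$. Hence
\begin{equation}\label{eq:budget}
\sum_{\ell\ge1}q_\ell\le\frac\beta2,\qquad\text{where}\quad q_\ell=\frac1n\sum_{t=1}^n\Pb(W_t\ge\ell).
\end{equation}
We show that every integer $h\ge1$ with $4Nh\le n$ satisfies
\begin{equation}\label{eq:scale}
\varepsilon_h:=\sum_{\ell=h}^{(N+1)h-1}q_\ell\ge\frac1{4(s+2)^2}.
\end{equation}

Choose $a$ uniformly in $\{0,\dots,\lfloor n/2\rfloor\}$, independently of $u$ and $f$. Call the positions $a+(i-1)h+1$, $1\le i\le N$, active. Let $Y_i$ list the bits of $Z_{a+ih}$ at the first $i$ active positions. Given $a$, $f$ and the inactive coordinates of $u$, these maps almost surely form a strategy in the active coordinates.

Fix $1\le i\le N$ and put $t=a+ih$. The first $i$ active positions are at most $t-h+1$. If one of their bits changes between times $t+j-1$ and $t+j$, then $W_{t+j}\ge h+j-1$. There are at least $n/2$ values of $a$, so a union bound over $1\le j\le Nh$ gives
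\begin{equation}\label{eq:revision}
\Pb\big(\text{one of the first $i$ active bits changes between times $t$ and $t+Nh$}\big)\le2\varepsilon_h .
\end{equation}
Each block is therefore revised with probability at most $2\varepsilon_h$, and $\E\rev(Y)\le2s\varepsilon_h$.

Obtain $u'$ by adding independent uniform signs times $1/(2N)$ to the active coordinates of $u$. Then $u'$ is also uniform. Let $T=a+2Nh\le n$. The affinity $\sum_x\sqrt{p_u^T(x)p_{u'}^T(x)}$ equals $\prod_j\cos(\phi(u_j)-\phi(u'_j))$. At most $N$ of these angles are nonzero, and each has absolute value at most $\pi/N$. Since $\TV^2$ is at most one minus the squared affinity,
\[
\TV(p_u^T,p_{u'}^T)\le\pi/\sqrt N .
\]
The two laws agree on the first $a$ letters. Under the coupling of Proposition~\ref{prop:nested}, the words always share those letters, and they differ with probability $\TV(p_u^T,p_{u'}^T)$. Thus $K(p_u^T,p_{u'}^T)\le4Nh\cdot\pi/\sqrt N$ in the metric of $B_n$.

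If $Z_T(u)$ and $Z_T(u')$ differ at an active position, their distance is at least $2Nh$. By Markov's inequality, this has probability at most $2\pi\beta/\sqrt N\le1/(2(s+2))$. Applying \eqref{eq:revision} with $i=N$ to both $u$ and $u'$, we get
\[
\Pb(Y_N(u)\ne Y_N(u'))\le\frac1{2(s+2)}+4\varepsilon_h .
\]
Lemma~\ref{lem:game} with $Y'=Y$ now gives $\frac1{s+2}\le\frac1{2(s+2)}+2(s+2)\varepsilon_h$, which is \eqref{eq:scale}.

Use \eqref{eq:scale} for $h=(N+1)^j$, for all $j\ge0$ with $(N+1)^{j+1}\le n/4$. The ranges of summation are disjoint, so \eqref{eq:budget} yields
\[
\frac\beta2\ge\frac1{4(s+2)^2}\Big(\frac{\log_2(n/4)}{s+1}-1\Big).
\]
Hence $\log n=O(\beta\log^3(2\beta))$, which proves the lower bound.

\paragraph{Upper bound.}
Let $M=\lceil\log_2(n+1)\rceil$, and let $U$ be uniform in $\{0,\dots,2^M-1\}$. For $0\le j<M$, partition $B_n$ by deleting the edges whose deeper endpoint has depth congruent to $U$ modulo $2^j$. For $j=M$, take the trivial partition. These partitions are nested, and the $j$th has parts of diameter at most $2^{j+1}$. Run Algorithm~\ref{alg} on them, from the coarsest to the finest.

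For a given edge, let $r$ be the largest $j$ at which it is deleted. Then $\Pb(r\ge j)\le2^{-j}$, so $\E\,2^r\le M$. By Lemma~\ref{lem:descend}, moving mass $\tau$ across this edge costs at most $2\tau\,\E\,2^{r+3}\le16M\tau$. An optimal transport in a tree splits into such moves with no extra cost. \qed

\subsection{Proof of Theorem~\ref{thm:cat}}
Put $\beta_0=\sqrt m/12\ge1$ and $\eta=1/(64\beta_0)$. The path consists of the points of $2^{-m}\mathbb Z\cap[0,1]$ with their usual distances. For each dyadic interval $I$ of length $|I|=2^{-i}$, $0\le i<m$, attach a leaf $t_I$ to its midpoint by an edge of length $\eta|I|$. This gives $2^{m+1}$ vertices. Suppose that a simultaneous coupling $f$ has stretch $\beta<\beta_0$.

\paragraph{The test distributions.}
Let $\mu_i=18^{-i}\mu_0$. Each interval $I$ of length $2^{-i}$, $i<m$, owns a resting mass $\mu_{i+1}$. An independent fair coin places it either at $t_I$ or at the left endpoint of $I$. There is also a travelling mass $\mu_0$. Choose $\mu_0$ so that the total mass is $1$.

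A move of level $i$ transfers travelling mass $\mu_i$ from the left to the right endpoint of a dyadic interval of length $2^{-i}$. Start with the single move of level $0$. To refine a move, split its mass into $18$ equal pieces and send them one after another, each in two moves through the midpoint. After $i$ refinements there are $36^i$ moves, each of Kantorovich length $36^{-i}\mu_0$.

Let $V_i$ be the expected sum of $d(f(p),f(q))$ over the moves $p\to q$ of level $i$. Then $V_0\ge0$ and $V_m\le\beta\mu_0$. It suffices to prove
\begin{equation}\label{eq:gain}
V_{i+1}-V_i\ge\tfrac49\eta\mu_0\qquad(0\le i<m),
\end{equation}
since this gives $\beta\ge m/(144\beta_0)=\beta_0$, a contradiction.

\paragraph{Refining one move.}
Fix a move of level $i$ across an interval $I$, with midpoint $c$ and leaf $t$. Put $\mu=\mu_{i+1}$, and fix all coins except that of $I$. For $0\le j\le18$, let $A_j$ be the distribution after $j$ pieces have crossed when the resting mass of $I$ is at $t$. Let $B_j$ be the corresponding distribution when it is at the left endpoint. For $j\le17$, let $B_{j+1/2}$ be obtained from $B_j$ by moving the next piece to $c$.

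The \emph{excess} of a sequence of points is its total length minus the distance between its ends. Let $X_A$ and $X_B$ be the expected excesses of the images under $f$ of the two refined sequences. The move contributes $(X_A+X_B)/2$ to $V_{i+1}-V_i$. In a tree, deleting a point $y$ lying between $x$ and $z$ in a sequence shortens the sequence by twice the distance from $y$ to the geodesic $[x,z]$.

Let $G_j$ be the event $f(A_j)=t$, which has probability $\mu$. For $1\le j\le17$, put
\[
a_j=\Pb\big(G_j\setminus(G_{j-1}\cup G_{j+1})\big),\qquad b_j=\Pb(G_{j-1}\cap G_j).
\]
Then $a_j+b_j+b_{j+1}\ge\mu$ for $1\le j\le16$.

In the first sequence, discard the half-steps and then delete the isolated visits to $t$ at indices $1\le j\le 17$. No two of these are adjacent, so
\[
X_A\ge2\eta|I|\sum_{j=1}^{17}a_j .
\]

For the second sequence, note that $A_j-B_{j+1/2}=\mu(\delta_t-\delta_c)$. By Markov's inequality,
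\[
\Pb\big(d(f(A_j),f(B_{j+1/2}))>|I|/4\big)\le4\beta\eta\mu\le\mu/16 .
\]
Under $B_j$, the only mass at distance less than $|I|/2$ from $c$ is resting mass of proper subintervals of $I$. It totals at most $\mu\sum_{\ell\ge1}(2/18)^\ell=\mu/8$.

Thus, with probability at least $b_j-\mu/4$, both $f(B_{j-1/2})$ and $f(B_{j+1/2})$ are within $|I|/4$ of $c$, while $f(B_j)$ is at least $|I|/2$ from $c$. Balls in a tree are convex, so deleting $f(B_j)$ then saves at least $|I|/2\ge4\eta|I|$. These deletions are not adjacent either, and therefore
\[
X_B\ge4\eta|I|\sum_{j=1}^{17}\max\{b_j-\mu/4,\,0\}.
\]
Combining the two bounds,
\[
X_A+X_B\ge2\eta|I|\sum_{j=1}^{16}\Big(a_j+b_j+b_{j+1}-\frac\mu2\Big)\ge16\eta|I|\mu .
\]
Each of the $36^i$ moves therefore contributes at least $8\eta|I|\mu=\frac49\eta\,36^{-i}\mu_0$. This proves \eqref{eq:gain}. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}
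Given a scheme of load and stretch $\gamma$, label each $v$ by $f(p_v)$, where $(p_v)$ solves the relaxation. The expected cost is at most $\gamma\,\mathrm{LP}$.

Conversely, suppose that $\gap(X)\le\gamma$, and let $S\subset\Delta(X)$ be finite. To a map $g:S\to X$ associate the vector with coordinates $\one_{g(p)=x}$ and $d(g(p),g(q))$, for $p,q\in S$ and $x\in X$. Let $z$ be the vector with coordinates $p(x)$ and $K(p,q)$.

Suppose that no convex combination of the former vectors is coordinatewise at most $\gamma z$. By separation, some linear form with nonnegative coefficients is strictly larger on each of them than on $\gamma z$. Its coefficients define an instance with $V=S$ and $\mathrm{OPT}>\gamma\,\mathrm{LP}$, a contradiction.

Thus every finite set of load and stretch constraints can be met. Each constraint defines a closed subset of the compact space of Radon probability measures on $X^{\Delta(X)}$. Hence all of them can be met at once. \qed

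\subsection{Proof of Corollaries~\ref{cor:gap} and~\ref{cor:hard}}
Proposition~\ref{prop:dual} turns Theorem~\ref{thm:upper} into the upper bounds $2e$ and $\kappa(\rho)$, and its proof gives the stated algorithm. Theorem~\ref{thm:lower} with $\alpha=\beta=\gamma$ gives the matching lower bounds. The estimate of $\gap(B_n)$ follows from Theorem~\ref{thm:binary} in the same way. The hardness statements follow from these gaps and the theorem of \cite{MNRS} stated in Section~\ref{sec:labeling}. \qed

\end{document}
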